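\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\numberwithin{figure}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathcal N}

\title{ReLU Deep Neural Networks and Linear Finite Elements\\ by Integration along Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of He, Li and Xu that a linear finite element function with $N$ degrees of freedom on a uniform planar mesh is a ReLU deep neural network (DNN) with two hidden layers of width at most $15N$. The proof integrates one partial derivative along vertical lines. It needs no formula for the basis function and no enumeration of cases: the mesh enters only through its numbers of triangles and vertices. The same argument therefore applies to unstructured meshes. We also verify the smaller network of Pourya, Nogarotto and Unser directly from nodal values, and we obtain the interpolation theorem of He, Li and Xu for $xy$ in the same way.
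\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) with the ReLU activation function and linear finite elements are two ways of describing continuous piecewise linear functions. An exact translation from the second description to the first carries finite element approximation theory over to networks, so it matters how many layers and neurons the translation costs. Arora et al.~\cite{ABMM} showed that $\lceil\log_2(d+1)\rceil$ hidden layers suffice on $\R^d$, and Brunck et al.~\cite{BHRSY} recently reduced this number to two in every dimension. One hidden layer cannot reproduce a nodal basis function on $\R^2$~\cite{HLXZ}. Constructions adapted to a mesh appear in~\cite{HLXZ,Calegari}, where more layers are allowed, and in~\cite{Jin}, where equality is required only away from the element boundaries.

For the uniform planar mesh, He, Li and Xu~\cite[Theorem~5.1]{HLX} proved that two hidden layers of width $15N$ reproduce any combination of $N$ affine copies of the nodal basis function $\varphi$ on the whole plane. This representation theorem is our subject. Its original proof identifies Yarotsky's networks~\cite{Yarotsky} for $x^2$ and $xy$ with finite element interpolants, subtracts two levels to find a formula for $\varphi$ on a square, and clips the inputs to make that formula global. The simplest later proof that we know is due to Pourya, Nogarotto and Unser~\cite[Theorem~3]{PNU}. They take a max--min formula for $\varphi$ from~\cite{PBU}, propose a network with four neurons, and compare the two expressions for each of the six orderings of three numbers. Zanotti~\cite{Zanotti} proved a more general result: every continuous piecewise affine function on $\R^2$ with $p$ pieces, possibly nonconvex or unbounded, is a network with two hidden layers and $O(p)$ neurons. That proof is considerably longer and rests on a conic decomposition of the pieces.

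The proofs in~\cite{HLX,PNU} both have two stages: first establish a closed formula for $\varphi$, then convert it into a network. In this paper we replace both stages by the fundamental theorem of calculus. The derivative $\partial_yu$ of a finite element function is constant on each triangle, and integrating the indicator of a triangle in $y$ gives a difference of two neurons of the second layer. The theorem follows because the support of $\varphi$ has six triangles and seven vertices. No value or slope of $\varphi$ is computed, and neither symmetry nor convexity of its support is used. In particular, the argument also recovers the linear bound of~\cite{Zanotti} for finite triangular meshes.

The ingredients are familiar. Vertical slicing is standard in computational geometry~\cite{BCKO}, box splines are built by directional integration~\cite{BHR}, and nested absolute values have long been used to describe piecewise linear maps in circuit theory~\cite{KC,GG}. To our knowledge, the resulting proof is new. It gives widths $(9,12)$ for $\varphi$, which are below the widths $(15,15)$ stated in~\cite{HLX} but above the widths $(3,1)$ of~\cite{PNU}. We therefore add a direct proof of the formula of~\cite{PNU}, which avoids both the max--min formula and the six orderings.

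Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:main} proves the representation theorem. Section~\ref{sec:xy}, which is not needed for that proof, revisits the two interpolation theorems from which the result was originally derived. Section~\ref{sec:end} contains some closing comments.

\section{Preliminaries on ReLU DNNs and finite elements}\label{sec:pre}
In this section, we introduce the networks and the basis function that occur in the theorem.

\subsection{ReLU DNNs with two hidden layers}
Let $\sigma(t)=\mathrm{ReLU}(t)=\max\{0,t\}$, applied to vectors componentwise. As in~\cite{HLX}, $\NN_{(n_1,n_2)}$ denotes the set of functions
\[
\theta^3\circ\sigma\circ\theta^2\circ\sigma\circ\theta^1,
\]
where $\theta^1:\R^2\to\R^{n_1}$, $\theta^2:\R^{n_1}\to\R^{n_2}$ and $\theta^3:\R^{n_2}\to\R$ are affine, and $\NN_2^n=\NN_{(n,n)}$. These classes grow with $n_1$ and $n_2$, since weights may be zero. An affine change of the input is absorbed into $\theta^1$. A linear combination of networks is computed by placing them side by side, which adds their widths.

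We will use the standard expansion in one variable. If $f:\R\to\R$ is continuous and piecewise linear, is constant near $-\infty$, and has slope jumps $d_j$ at its finitely many breakpoints $x_j$, then
\begin{equation}\label{eq:1d}
f(x)=f(-\infty)+\sum_j d_j\,\sigma(x-x_j).
\end{equation}
Indeed, the two sides agree near $-\infty$ and have the same slopes.

\subsection{The basis function on the uniform mesh}
The uniform mesh of size $h$ consists of the triangles cut out by the lines
\[
x\in h\Z,\qquad y\in h\Z,\qquad x+y\in h\Z .
\]
Following~\cite{HLX}, we take $h=\frac12$ and let $\varphi:\R^2\to\R$ be the continuous function that is affine on every triangle, equals $1$ at $(\frac12,\frac12)$, and equals $0$ at all other nodes. It vanishes outside the six triangles around $(\frac12,\frac12)$, which have seven vertices in all.

\section{Representation of 2D linear finite element functions with two hidden layers}\label{sec:main}
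We first prove the representation theorem by integration. We then discuss unstructured meshes and the smaller network for the uniform mesh.

\subsection{Integration along vertical lines}
\begin{lemma}\label{lem:main}
Consider $M$ closed triangles with disjoint interiors and $V$ vertices in all. If $u:\R^2\to\R$ is continuous, affine on each triangle, and zero outside their union, then $u\in\NN_{(V+2,\,2M)}$.
\end{lemma}

\begin{proof}
Rotate the coordinates so that no edge is vertical. The lower and upper boundaries of a triangle $K$ are then graphs of continuous piecewise linear functions $a_K\le b_K$, which meet at the leftmost and rightmost vertices. Extend both by constants beyond these vertices (Fig.~\ref{fig:K}), so that the interior of $K$ is $\{(x,y)\in\R^2: a_K(x)<y<b_K(x)\}$. Let $c_K$ be the constant value of $\partial_yu$ there.

Fix any $x$. The vertical line at $x$ meets the edges in finitely many points. Apart from these, the continuous function $t\mapsto u(x,t)$ has derivative $\sum_K c_K\mathbf 1_{(a_K(x),\,b_K(x))}(t)$. Integrating from $-\infty$ to $y$ gives
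\begin{equation}\label{eq:main}
u(x,y)=\sum_K c_K\Big[\sigma\big(y-a_K(x)\big)-\sigma\big(y-b_K(x)\big)\Big].
\end{equation}
This is the required network. Its first layer consists of $\sigma(y)$, $\sigma(-y)$ and $\sigma(x-x_j)$, where $x_1,\dots,x_V$ are the abscissas of the vertices. By~\eqref{eq:1d} and $y=\sigma(y)-\sigma(-y)$, the arguments of the $2M$ ReLUs in~\eqref{eq:main} are affine functions of that layer.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.15]
\fill[black!10] (0,0.6)--(1.5,2.4)--(4,1)--cycle;
\draw[thick] (-1.9,0.6)--(0,0.6);
\draw[thick] (4,1)--(5.9,1);
\draw[thick,blue] (0,0.6)--(4,1);
\draw[thick,red] (0,0.6)--(1.5,2.4)--(4,1);
\draw[dashed] (2.4,0.1)--(2.4,2.7);
\draw[line width=1.8pt] (2.4,0.84)--(2.4,1.896);
\node[below] at (2.4,0.1) {$x$};
\node at (1.5,1.4) {$K$};
\node[blue,below] at (1.3,0.7) {$a_K$};
\node[red,above left] at (0.85,1.55) {$b_K$};
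\node[above] at (-1.1,0.6) {$a_K=b_K$};
\node[above] at (5.1,1) {$a_K=b_K$};
\end{tikzpicture}
\caption{A triangle as the region between two graphs.}
\label{fig:K}
\end{figure}

The representation theorem is an immediate consequence.

\begin{theorem}[{He--Li--Xu~\cite[Theorem~5.1]{HLX}}]\label{thm:main}
Let $\mu_1,\dots,\mu_N\in\R$, let $T_1,\dots,T_N:\R^2\to\R^2$ be arbitrary affine maps, and put
\[
u_h(x,y)=\sum_{i=1}^N\mu_i\,\varphi\big(T_i(x,y)\big),\qquad (x,y)\in\R^2 .
\]
Then $u_h\in\NN_2^{15N}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:main} with $V=7$ and $M=6$ gives $\varphi\in\NN_{(9,12)}$. Hence every $\varphi\circ T_i$ lies in $\NN_{(9,12)}$, and $u_h\in\NN_{(9N,12N)}\subseteq\NN_2^{15N}$.
\end{proof}

\subsection{Does the mesh have to be uniform?}
The extension to unstructured meshes is proposed in the concluding remarks of~\cite{HLX}. In the plane, Lemma~\ref{lem:main} already covers functions with zero boundary values. Other boundary values cost three extra vertices.

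\begin{corollary}
Let $u_h$ be a continuous linear finite element function on any conforming triangular mesh of a bounded polygonal domain $\Omega$, with $N$ vertices including those on the boundary. Then $u_h$ is the restriction to $\Omega$ of a function in $\NN_{(N+5,\,4N+2)}$.
\end{corollary}

\begin{proof}
Enclose the mesh in the interior of a large triangle and add its three corners as vertices. Keep the edges of the mesh, and join vertices by noncrossing segments until no more can be added. A maximal plane straight-line graph on $n$ noncollinear points, $k$ of which lie on the boundary of their convex hull, divides the hull into $2n-2-k$ triangles~\cite[Section~9.1]{BCKO}. With $n=N+3$ and $k=3$ we obtain $2N+1$ triangles, among them all the original ones. Assign the value $0$ to the three new vertices, interpolate linearly, extend by zero, and apply Lemma~\ref{lem:main}.
\end{proof}

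\subsection{A nodal proof of the four-neuron formula}
On the uniform mesh a smaller network is available. Up to an affine change of variables, the next formula is that of Pourya, Nogarotto and Unser~\cite[Theorem~3]{PNU}. We derive it from the definition of $\varphi$.

\begin{lemma}
Let $(\xi_1,\xi_2,\xi_3)=(2x-1,\;2y-1,\;2-2x-2y)$. Then, on $\R^2$,
\begin{equation}
\varphi=\sigma\big(1-\sigma(\xi_1)-\sigma(\xi_2)-\sigma(\xi_3)\big).
\end{equation}
In particular, the function $u_h$ of Theorem~\ref{thm:main} lies in $\NN_{(3N,N)}$.
\end{lemma}

\begin{proof}
The mesh lines are $\xi_i\in\Z$, so $v=1-\sum_i\sigma(\xi_i)$ is affine on every triangle. The nodes are the integer triples $\xi$ with sum zero. At the central node $\xi=0$ we have $v=1$. Every other node has a coordinate $\xi_i\ge1$, so $v\le0$ there, with equality at the neighbors of the center, which are the permutations of $(1,-1,0)$. Thus $v=\varphi\ge0$ on the triangles around the center, while $v\le0=\varphi$ on the rest.
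\end{proof}

\section{ReLU DNN and nodal interpolation for the functions $x^2$ and $xy$}\label{sec:xy}
In~\cite{HLX}, Theorem~\ref{thm:main} is reached through two interpolation theorems. They are of independent interest, so we record short proofs of them as well. Let
\[
g(t)=2\sigma(t)-4\sigma(t-\tfrac12)+2\sigma(t-1),
\]
and let $g_\ell$ be its $\ell$-fold iterate, with $g_0(t)=t$. For $L\ge1$, define
\begin{align*}
\widehat s_L(t)&=|t|-\sum_{\ell=1}^{L-1}4^{-\ell}g_\ell(|t|),\\
m_L(x,y)&=2\Big[\widehat s_L\Big(\frac{x+y}2\Big)-\widehat s_L\Big(\frac x2\Big)-\widehat s_L\Big(\frac y2\Big)\Big].
\end{align*}
One layer computes $|t|=\sigma(t)+\sigma(-t)$, and each further layer applies $g$. Hence $\widehat s_L$ is a network with $L$ hidden layers of width at most $3$ whose output reads all the layers. It thus belongs to the class $\widehat\NN_L^3$ of~\cite{HLX}.

The first result contains~\cite[Theorem~3.1]{HLX}, and we claim no novelty for its proof. The interpolation property goes back to~\cite{Yarotsky}, and the expansion of $t(1-t)$ is classical in the theory of Takagi functions~\cite{HY}.

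\begin{theorem}\label{thm:sq}
On $[-1,1]$, the function $\widehat s_L$ is the piecewise linear interpolant of $s(t)=t^2$ at the points of $2^{1-L}\Z$. Moreover,
\[
\|\widehat s_L-s\|_{L^\infty(-1,1)}=2^{-2L},\qquad \|\widehat s_L'-s'\|_{L^\infty(-1,1)}\le2^{1-L}.
\]
\end{theorem}

\begin{proof}
By symmetry, take $t\in[0,1]$, where $1-g(t)=|1-2t|$. The function $q(t)=t(1-t)$ satisfies $g+q\circ g=1-(1-g)^2=4q$. Iterating this identity gives
\begin{equation}\label{eq:rem}
\widehat s_L(t)-t^2=4^{1-L}\,q\big(g_{L-1}(t)\big).
\end{equation}
By induction, $g_\ell$ maps each interval of the grid $2^{-\ell}\Z\cap[0,1]$ affinely onto $[0,1]$. So $\widehat s_L$ is affine on each interval of the grid $2^{1-L}\Z\cap[0,1]$, and~\eqref{eq:rem} vanishes at its endpoints. The two estimates follow from $\max|q|=\frac14$ and $|q'|\le1$ on $[0,1]$, together with $|g_{L-1}'|=2^{L-1}$ almost everywhere.
\end{proof}

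The second result is~\cite[Theorem~4.1]{HLX}, where it is proved by expanding both sides on each element. It is enough to compare nodal values.

\begin{theorem}
For $L\ge0$, the function $m_{L+2}$ coincides on $[-1,1]^2$ with the linear finite element interpolant of $xy$ on the uniform mesh of size $h=2^{-L}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sq}, $t\mapsto\widehat s_{L+2}(t/2)$ is the piecewise linear interpolant of $t^2/4$ at the points of $h\Z\cap[-2,2]$. On a triangle of the mesh, each of $x$, $y$ and $x+y$ stays between two consecutive multiples of $h$, so $m_{L+2}$ is affine there. At a node all three are multiples of $h$, so $m_{L+2}=\frac12\big((x+y)^2-x^2-y^2\big)=xy$.
\end{proof}

\section{Concluding remarks}\label{sec:end}
Identity~\eqref{eq:main} shows that the representation theorem does not depend on the hierarchical basis or on the shape of the nodal basis function. Each part of the network has a finite element meaning. The first hidden layer records the abscissas of the vertices, the second records the lower and upper boundaries of the triangles, and the output weights are the values of $\partial_yu$. The hidden layers therefore depend only on the mesh.

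Integration along lines also makes sense in $\R^d$. For $d\ge3$, however, the lower and upper boundaries of a simplex are functions of several variables, to which~\eqref{eq:1d} does not apply. Our argument thus does not yield the theorem of~\cite{BHRSY}, and it would be interesting to know whether a variant of it does.

\end{document}
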